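\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Cfix}{C^{\mathrm{fix}}}
\newcommand{\En}{\mathcal{D}}

\title{Limits of Synchronization in a Two-supplier Assembly System: Order-Tight Bounds for Make-to-Order Production in Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manufacturer that assembles a purchased module with a make-to-order module can save costs by letting purchases follow the state of its own production. Meijer, van Jaarsveld and de Kok found the optimal policy when production is a single exponential server. We determine how large the gain can become when production is an arbitrary stable open Jackson network, observed completely. Let $\lambda$ be the demand rate, $L$ the supplier's lead-time and $n$ the mean number of distinct stations that an order visits. For fixed cost parameters, every order policy has controllable holding and waiting costs of order at least $\min\{v,\sqrt v\}$, where $v=\lambda L/\sqrt n$, whatever the routing and capacities. We construct networks that attain this order. The largest possible improvement over a fixed base-stock level is therefore a factor of order $n^{1/4}$ when $\lambda L\ge\sqrt n$, and of order $\sqrt n$ when $\lambda L\le1$. For large $n$, we also show that the smallest mean squared error with which any such network's lead-time production can be forecast lies between $0.545v$ and $0.565v$.
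\end{abstract}

\section{Introduction}

Equipment manufacturers often have to buy a module long before they know when it will be needed. The module is needed when a second, customer-specific module leaves the manufacturer's own shop, and that moment is random. An early purchase sits in stock, while a late one holds up the finished module and its customer. The work in process in the shop is a natural source of information for timing these purchases.

Meijer, van Jaarsveld and de Kok (2021) study this situation for a shop that is an $M/M/1$ queue. They prove that a base-stock policy whose level depends on the queue length is optimal, and they compare it numerically with the best fixed base-stock level. Their policy cannot be improved within their model. A shop with many stations, however, reveals much more than one queue length. This raises the question of how far the gain from synchronization can grow with the detail of the production process.

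We answer this question, up to factors that depend only on the cost parameters, for open Jackson networks. Stations may have one or many servers, and routing may be random and include rework. The answer depends on the network through a single number, the mean number $n$ of distinct stations that an order visits. With demand rate $\lambda$ and lead-time $L$, the largest ratio between the cost of the best fixed base-stock level and the optimal cost has order
\[
\sqrt{\frac{n+\lambda L\sqrt n}{1+\lambda L}}.
\]
For high volumes this is a fourth-root law. It is attained by a line of $n$ identical stations without queueing, and also by a network of single servers.

The main work is the lower bound on costs. Without queueing, orders move independently, and it is known that $n$ exponential stages cannot time an interval of length $L$ more accurately than $L/\sqrt n$. With queueing this reasoning fails. An order that waits behind $k$ others at a single server has a remaining time consisting of $k+1$ stages, and $k$ is unbounded. Moreover, the best forecast is a nonlinear function of all queue lengths. We show that congestion nevertheless cannot improve the order of the costs. The reason is that, at horizon $L$, the current state says little about production in a window much shorter than $L/\sqrt n$.

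We discuss related work in \S\ref{sec:lit}. In \S\ref{sec:model} we introduce the network model and give the lower bound, the matching construction and a bound on forecast errors with a nearly optimal constant. In \S\ref{sec:single} we return to a single station, where the forecast bound can be made exact. We conclude in \S\ref{sec:concl}. The Appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

Coordination in assembly systems was studied for fixed lead-times by Rosling (1989) and for capacitated production by Benjaafar and ElHafsi (2006). Meijer et al.\ (2021) combine one supply stream of each kind. We use their cost function and their benchmark.

For the buyer of the purchased module, work in process is advance demand information. Hariharan and Zipkin (1995) show that advance warning of demand acts like a reduction of the supply lead-time. Kim, Ahn and Righter (2009) and Benjaafar, Cooper and Mardan (2011) let announced orders pass through several random stages before they become due, and they establish the optimality of state-dependent base-stock policies. These papers optimize for a given information process. We bound the value of the information over a whole class of processes.

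A second stream concerns the precision of Markov processes. Aldous and Shepp (1987) show that the absorption time of a continuous-time chain with $n$ transient states has squared coefficient of variation at least $1/n$. This does not apply to an open network, which has infinitely many states. The best general bound that we know to apply is the kinetic uncertainty relation of Di Terlizzi and Baiesi (2019). For a count $M(t)$ of transitions of a Markov jump process, it states that $(t\,\frac{d}{dt}E M(t))^2/\Var M(t)$ is at most the expected number of all jumps up to time $t$. Apply it to each initial state and average with the Cauchy--Schwarz inequality. The mean squared forecast error of lead-time production is then at least $\lambda L/(\bar n+1)$, where $\bar n\ge n$ is the mean number of operations per order. We replace this by the correct order $\lambda L/\sqrt n$. We also treat linear costs, for which a lower bound on a variance is not sufficient.

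More is known for special systems. Bal\'azs and Komj\'athy (2008) prove that, in an infinite line of identical single-server queues, the current across a characteristic has variance of order $t^{2/3}$. Mostafavi et al.\ (2024) bound the predictability of systems driven by reversible chains through spectral gaps. Our network bounds require neither identical stations nor reversibility, and they are uniform in the utilizations.

Several of our tools are standard. These include the coupling with one extra customer (see Barbour and Brown 1996), the comparison of networks through pre-sampled routing decisions (see Baccelli and Foss 1994), and weighted variance inequalities (Klaassen 1985). Summing squared increments along a route goes back to Aldous and Shepp. The trade-off between a steep and a wide profile in the proof of Theorem~\ref{thm:mse} follows the idea of Modica and Mortola (1977).

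\section{Production Network Model}\label{sec:model}

An end-product consists of a make-to-order module $m_1$ and a module $m_2$ that is delivered $L>0$ time units after it is ordered. Customer orders arrive as a Poisson process with rate $\lambda>0$ and are released immediately into a network with stations $1,\dots,J$.

We add a node $0$ for the entrance and a node $*$ for completion. An order moves from $i\in\{0,\dots,J\}$ to $j\in\{1,\dots,J,*\}$ with probability $p_{ij}$, where $p_{0*}=0$. Each routing decision is drawn when the move takes place. A \emph{route} is thus a Markov chain $X_0=0,X_1,\dots,X_N=*$. We assume that it reaches $*$ with probability one and that each station is visited with positive probability. Let $\lambda_i$ be $\lambda$ times the mean number of visits to $i$, so that $\lambda_0=\lambda$.

Station $i$ completes operations at rate $\mu_i(k)$ when it holds $k$ orders. We assume
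\[
0=\mu_i(0)<\mu_i(1)\le\mu_i(2)\le\cdots,\qquad \mu_i(k)=O(k),\qquad \lambda_i<\lim_{k\to\infty}\mu_i(k).
\]
This covers stable stations with any finite or infinite number of exponential servers. Throughout, \emph{network} means a system with these properties, running in steady state. Table~\ref{tab:not} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{ll}
\hline
$Q(t)$ & vector of the numbers of orders at the stations at time $t$\\
$M_1(t)$ & number of modules $m_1$ finished in $(0,t]$\\
$I_1(t)$, $I_2(t)$ & stocks of $m_1$ and $m_2$ waiting for the other module\\
$IP_2(t)$ & inventory position of $m_2$: on hand plus in transit, minus $I_1(t)$\\
$h_1$, $h_2$, $b$ & positive holding cost rates and customer waiting cost rate\\
$c_-$, $c_+$ & the smaller and the larger of $b+h_1$ and $h_2$\\
$n$ & mean number of distinct stations on a route, $1\le n\le J$\\
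$f(x)$ & $x/\sqrt{1+x}$, which lies between $\min\{x,\sqrt x\}/\sqrt2$ and $\min\{x,\sqrt x\}$\\
\hline
\end{tabular}
\end{table}

We use two classical facts (Kelly 1979, Chapter 2). The stationary distribution is $\pi=\prod_i\pi_i$ with $\pi_i(k)\propto\lambda_i^k/(\mu_i(1)\cdots\mu_i(k))$, and $M_1$ is a Poisson process with rate $\lambda$.

As in Meijer et al.\ (2021), production is not controlled. The cost rate that the order policy can influence is $\tilde C(t)=(b+h_1)I_1(t)+h_2I_2(t)$, and
\begin{equation}\label{eq:cost}
\tilde C(t+L)=(b+h_1)\big(M_1(t+L)-M_1(t)-IP_2(t)\big)^+ +h_2\big(IP_2(t)-M_1(t+L)+M_1(t)\big)^+.
\end{equation}
A policy may base $IP_2(t)$ on the entire history up to time $t$ and on independent randomization. We write $C^*$ for the infimum of the long-run average expected cost over all policies. The cost of the best fixed base-stock level is
\[
\Cfix=\min_{y\in\mathbb N_0}E\big[(b+h_1)(M_1(L)-y)^++h_2(y-M_1(L))^+\big].
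\]
Since $M_1(L)$ is Poisson, $\Cfix$ is the same for all networks. The continuous time model of Meijer et al.\ is the case of one station with one server.

\subsection{A lower bound for all inventory policies for module $m_2$}

We first ask how much the current state reveals about production in a future window $(t,t+s]$. This production has variance $\lambda s$. Theorem~\ref{thm:window} bounds the part that can be explained.

\begin{theorem}\label{thm:window}
For every network and all $s,t>0$,
\[
\Var\Big(E\big[M_1(t+s)-M_1(t)\mid Q(0)\big]\Big)\le 2\lambda s\sqrt{\frac{s\sqrt n}{t}}.
\]
\end{theorem}

A policy with low costs forecasts $M_1(L)$ accurately. An equally accurate forecast then exists for $M_1(L-s)$, and the difference of the two forecasts predicts the production in $(L-s,L]$. Taking $s$ of order $L/\sqrt n$ and applying Theorem~\ref{thm:window} leads to our main result.

\begin{theorem}\label{thm:lower}
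For every network, every policy and every $t\ge0$,
\[
E[\tilde C(t+L)]\ge\frac{c_-}{200}\,f\!\left(\frac{\lambda L}{\sqrt n}\right).
\]
In particular, $C^*$ satisfies the same bound.
\end{theorem}

\subsection{Networks that attain the bound}

Consider the \emph{one-for-one policy}, which orders one module $m_2$ whenever a customer arrives. It keeps $IP_2(t)$ equal to the number of orders in the network. This policy suffices to attain the order in Theorem~\ref{thm:lower} when the throughput time is Erlang with mean $L$.

\begin{theorem}\label{thm:upper}
Let $n$ be a positive integer. The one-for-one policy has average cost at most $2c_+f(\lambda L/\sqrt n)$ in each of the following networks:
\begin{enumerate}
\item[(a)] a line of $n$ infinite-server stations, with rate $n/L$ per server;
\item[(b)] $K\ge5\lambda L\sqrt n$ parallel lines, chosen with equal probabilities, each consisting of $n$ single-server stations with rate $n/L+\lambda/K$.
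\end{enumerate}
\end{theorem}

\subsection{Costs comparison}

We can now compare the optimal cost with that of a fixed base-stock level.

\begin{theorem}\label{thm:ratio}
Fix $\lambda$, $L$, the cost parameters and a positive integer $n$. Let $G$ be the supremum of $\Cfix/C^*$ over all networks in which an order visits at most $n$ distinct stations on average. Then
\[
\frac{c_-}{20c_+}\sqrt{\frac{n+\lambda L\sqrt n}{1+\lambda L}}\;\le\;G\;\le\;\frac{300c_+}{c_-}\sqrt{\frac{n+\lambda L\sqrt n}{1+\lambda L}}.
\]
The same bounds hold if only single-server stations are allowed.
\end{theorem}

For fixed cost parameters, $G$ has order $n^{1/4}$ when $\lambda L\ge\sqrt n$ and order $\sqrt n$ when $\lambda L\le1$. Some dependence on the cost parameters is unavoidable, even for one server.

\begin{observation}\label{obs:ratio}
If $e^{-\lambda L}\ge(b+h_1)/(b+h_1+h_2)$, then there is an $M/M/1$ queue for which $\Cfix/C^*\ge\sqrt{(b+h_1)/(2h_2)}$.
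\end{observation}

\subsection{Forecasting the production of module $m_1$}

The numerical constants above are crude. Much tighter constants are available for the mean squared error of the best forecast,
\[
V(t)=E\big[\Var(M_1(t)\mid Q(0))\big].
\]
Without information on the network, the corresponding error at the lead-time is $\lambda L$.

\begin{theorem}\label{thm:mse}
\begin{enumerate}
\item[(a)] Every network satisfies $V(L)\ge\lambda L/(7\sqrt n)$.
\item[(b)] There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and an order visits at most $n$ distinct stations on average, then $V(L)\ge0.545\,\lambda L/\sqrt n$.
\item[(c)] There are lines of $n$ infinite-server stations with $V(L)=(1+o(1))\lambda L/\sqrt{\pi n}$ as $n\to\infty$, uniformly in $\lambda$ and $L$.
\end{enumerate}
\end{theorem}

Since $1/\sqrt\pi=0.564\ldots$, parts (b) and (c) differ by less than $4\%$. For large $n$, no choice of routing, rework and congestion improves on a line without queueing by more than this margin.

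\section{Single Station Model}\label{sec:single}

For one station, reversibility gives the exact constant.

\begin{theorem}\label{thm:single}
Let $\gamma=\max_{x>0}(1-e^{-x})^2/x=0.407\ldots$. If $J=1$, then $V(L)\ge(1-\gamma)\lambda L$. Equality holds for an $M/M/\infty$ queue with a suitable service rate.
\end{theorem}

In the $M/M/1$ model, the queue length therefore explains less than $41\%$ of the variance of lead-time production, at every utilization and every lead-time.

\subsection{Computational example}

The cost saving in this model can be small. Take $\lambda=0.9$, $\mu=1$, $L=2$ and $b=h_1=h_2=1$, and write $M=M_1(2)$. Raising the inventory position from $y$ to $y+1$ changes the expected cost by $3P(M\le y)-2$. The best level is thus the smallest $y$ with $P(M\le y)\ge2/3$. Without information, $M$ is Poisson with mean $1.8$. The best level is then $2$, and $\Cfix=11.4e^{-1.8}-0.4\approx1.4844$.

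Let $P_i$ denote probability given $Q(0)=i$. We always have $P_i(M\le2)\ge5e^{-2}>2/3$, so no target exceeds $2$. For $i\ge2$ we have $P_i(M\le1)=3e^{-2}\approx0.4060$. Let $\phi(a)=(e^{-2a}-ae^{-2})/(1-a)$, the probability that the sum of independent exponentials with rates $a$ and $1$ exceeds $2$. For $i=1$, the second service starts at the later of the first completion and the first arrival. Hence
\[
P_1(M\le1)=3e^{-2}+\phi(0.9)-\phi(1.9)\approx0.5801.
\]
For $i=0$ we have $P_0(M=0)=\phi(0.9)\approx0.4350$, and the identity
\[
0.1P_0(M\le1)+0.09P_1(M\le1)+0.81\cdot3e^{-2}=2.8e^{-1.8}
\]
gives $P_0(M\le1)\approx0.8176$.

The target is therefore $1$ in the empty state and $2$ otherwise. The saving is $0.1(3P_0(M\le1)-2)\approx0.0453$, or $3.05\%$ of $\Cfix$. This instance belongs to the experiment in the April 2021 version of Meijer et al., whose Table~4 lists a minimum saving of $15.02\%$ for $\lambda=0.9$. That entry is too high. Their optimality theorem is not affected.

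\section{Discussion and Conclusion}\label{sec:concl}

We have determined the order of the largest gain that synchronization can deliver when the make-to-order module is produced in a Jackson network. For fixed cost parameters the gain is unbounded, but at high volumes it grows only with the fourth root of the number of stations on a route. Extra parallel stations, repeated visits and long queues cannot improve this order, even though they enlarge the state that the buyer observes.

The results rely on Poisson demand, exponential operations and uncontrolled production. Some restriction on the operations is needed, since ample capacity and a deterministic production time $L$ would give zero cost. We have not determined the best constant for linear costs or its exact dependence on $(b+h_1)/h_2$. Whether $1/\sqrt\pi$ is the exact constant in Theorem~\ref{thm:mse}(b) also remains open.

\section*{References}
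\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aldous, D. and L. Shepp (1987). The least variable phase type distribution is Erlang. \emph{Stochastic Models} 3, 467--473.
\item Baccelli, F. and S. Foss (1994). Ergodicity of Jackson-type queueing networks. \emph{Queueing Systems} 17, 5--72.
\item Bal\'azs, M. and J. Komj\'athy (2008). Order of current variance and diffusivity in the rate one totally asymmetric zero range process. arXiv:0804.1397.
\item Barbour, A.D. and T.C. Brown (1996). Approximate versions of Melamed's theorem. \emph{Journal of Applied Probability} 33, 472--489.
\item Benjaafar, S., W.L. Cooper and S. Mardan (2011). Production-inventory systems with imperfect advance demand information and updating. \emph{Naval Research Logistics} 58, 88--106.
\item Benjaafar, S. and M. ElHafsi (2006). Production and inventory control of a single product assemble-to-order system with multiple customer classes. \emph{Management Science} 52, 1896--1912.
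\item Di Terlizzi, I. and M. Baiesi (2019). Kinetic uncertainty relation. \emph{Journal of Physics A} 52, 02LT03.
\item Hariharan, R. and P. Zipkin (1995). Customer-order information, leadtimes, and inventories. \emph{Management Science} 41, 1599--1607.
\item Kelly, F.P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
\item Kim, J.-H., H.-S. Ahn and R. Righter (2009). Optimal production policies with multistage stochastic demand lead times. \emph{Probability in the Engineering and Informational Sciences} 23, 515--543.
\item Klaassen, C.A.J. (1985). On an inequality of Chernoff. \emph{Annals of Probability} 13, 966--974.
\item Meijer, M.S., W. van Jaarsveld and A.G. de Kok (2021). Synchronization in a two-supplier assembly system: Combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.
\item Modica, L. and S. Mortola (1977). Un esempio di $\Gamma$-convergenza. \emph{Bollettino della Unione Matematica Italiana B} 14, 285--299.
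\item Mostafavi, S., S. Egger, G. D\'an and J. Gross (2024). Predictability of performance in communication networks under Markovian dynamics. arXiv:2408.13196.
\item Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. \emph{Operations Research} 37, 565--579.
\item Steele, J.M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Annals of Statistics} 14, 753--758.
\end{list}

\appendix
\section{Proofs}

Let $e_i$ be the $i$th unit vector, $|q|=\sum_iq_i$ and $\Delta_iF(q)=F(q+e_i)-F(q)$. For $t\ge0$ define
\[
u_t(q)=E[M_1(t)\mid Q(0)=q],\qquad g_i(t,q)=\Delta_iu_t(q)\quad(1\le i\le J),\qquad g_0=0,\qquad g_*=1,
\]
\[
\delta_i(t,q)=\sum_jp_{ij}\big(g_j(t,q)-g_i(t,q)\big)\quad(0\le i\le J).
\]
Thus $g_i$ is the effect on expected production of one extra order at $i$, and $\delta_i$ is the effect of moving that order on. When the state is omitted inside an expectation, it is a random state $Q\sim\pi$.

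For a vector $a=(a_0,\dots,a_J,a_*)$, telescoping along a route gives
\begin{equation}\label{eq:flow}
\sum_{i,j}\lambda_ip_{ij}(a_j-a_i)=\lambda(a_*-a_0).
\end{equation}
In particular, $\sum_{i\ge0}\lambda_i\delta_i=\lambda$. We also write
\[
\En(a)=\sum_{i,j}\lambda_ip_{ij}(a_j-a_i)^2=\lambda E\sum_{k<N}(a_{X_{k+1}}-a_{X_k})^2.
\]

\begin{lemma}\label{lem:mono}
For each station $i$ and state $q$, the function $g_i(\cdot,q)$ is non-decreasing with values in $[0,1]$. Moreover, $\delta_i\ge0$ for $0\le i\le J$.
\end{lemma}
\begin{proof}
Couple the networks started in $q$ and $q+e_i$ so that all transitions of the first also occur in the second. If the extra order is at $j$ and the first network has $k$ orders there, let the extra order move at rate $\mu_j(k+1)-\mu_j(k)\ge0$ according to $p_{j\cdot}$. Then $g_i(t,q)$ is the probability that the extra order has left by time $t$. This proves the first claim and $\delta_0\ge0$.

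Now let $i\ge1$. Sample in advance the external arrivals and, for each station, the list of successive routing decisions. Given these and the initial state $q+e_i$, the state at any time is determined by the vector $x$ of completion counts at the stations. Compare a copy started with $x=0$ and a copy started with $x'=e_i$, in which the first completion at $i$ has already occurred.

If $x\le x'$ and $x_j=x'_j$, then station $j$ has received at least as many orders in the second copy and has released equally many. Its rate in the second copy is therefore at least as large. We can thus let each completion at such a station in the first copy occur in the second copy too, which preserves $x\le x'$. Cumulative output is non-decreasing in the completion counts. Its expectation is $u_t(q)+g_i(t,q)$ in the first copy. In the second copy, counting the initial completion, it is $u_t(q)+\sum_jp_{ij}g_j(t,q)$. Hence $\delta_i\ge0$.
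\end{proof}

For $s\in(0,\infty]$, put $U_t=u_t-u_{t-s}$ and $w_j(t)=g_j(t)-g_j(t-s)$. Here $u$, $\delta$ and all $g_j$, including $g_*$, are zero at negative times. Then $\Delta_iU_t=w_i(t)$, $w_0=0$ and $w_*(t)=1_{\{t<s\}}$ for $t\ge0$.

\begin{lemma}\label{lem:id}
For every function $F$ of at most linear growth and every $t\ge0$,
\begin{align}
\Cov(u_t,F)&=\int_0^t\sum_{i=1}^J\lambda_iE[\delta_i(r)\Delta_iF]\,dr,\label{eq:cov}\\
\Var U_t&=\lambda\min\{t,s\}-\int_0^tE\,\En(w(r))\,dr.\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
The backward equation is
\[
\partial_tu_t(q)=\lambda\delta_0(t,q)+\sum_{i:q_i>0}\mu_i(q_i)\delta_i(t,q-e_i).
\]
We have $0\le u_t(q)\le|q|+\lambda t$ and $0\le\delta_i\le1$, and $\pi$ has finite moments of all orders. We may therefore differentiate under the expectations below. Since $\pi(q+e_i)\mu_i(q_i+1)=\lambda_i\pi(q)$,
\[
E[F\partial_tu_t]=\lambda E[F\delta_0]+\sum_{i\ge1}\lambda_iE[(F+\Delta_iF)\delta_i]=\lambda EF+\sum_{i\ge1}\lambda_iE[\delta_i\Delta_iF].
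\]
Subtracting $EF\cdot E\partial_tu_t=\lambda EF$ and integrating gives \eqref{eq:cov}. For $t\ne s$, the same identity at times $t$ and $t-s$, with $F=U_t$, gives
\[
\frac d{dt}\Var U_t=2\sum_{i,j}\lambda_ip_{ij}E[w_i(w_j-w_i)]=\sum_{i,j}\lambda_ip_{ij}E\big[w_j^2-w_i^2-(w_j-w_i)^2\big].
\]
By \eqref{eq:flow} this equals $\lambda1_{\{t<s\}}-E\,\En(w(t))$, which proves \eqref{eq:energy}.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:window}}
\begin{proof}
We have to bound $\Var U_{t+s}$. Draw a state $Q\sim\pi$ and an independent route $X$. The state stays fixed while we sum along the route. Let $R$ be the set of stations on the route, so that $E|R|=n$, and define
\[
H(r)=\max_{i\in R}w_i(r,Q),\qquad A(r)=\sum_{k<N}\delta_{X_k}(r,Q).
\]

\emph{Step 1: a bound on $H$.} Erasing loops from the route gives a path from $0$ to a maximizing station. This path consists of steps of the route and visits no node twice. Since $w_0=0$, summing $w_j^2-w_i^2=(w_j-w_i)(w_j+w_i)$ along it and using Cauchy--Schwarz gives
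\[
H(r)^2\le2\Big(\sum_{k<N}\big(w_{X_{k+1}}(r)-w_{X_k}(r)\big)^2\Big)^{1/2}\Big(\sum_{i\in R}w_i(r)^2\Big)^{1/2}.
\]
The first sum has expectation $E\,\En(w(r))/\lambda$. By \eqref{eq:energy}, its integral over $r\ge0$ is at most $s$. By Lemma~\ref{lem:mono}, each $w_i$ lies in $[0,1]$ and $\int_0^\infty w_i(r,q)\,dr\le s$. The expectation of the second sum thus has integral at most $ns$. Another application of Cauchy--Schwarz yields
\begin{equation}\label{eq:H}
\int_0^\infty E[H(r)^2]\,dr\le2s\sqrt n.
\end{equation}

\emph{Step 2: a bound on $A$.} Given $Q$ and $X_0,\dots,X_k$, the expectation of $\sum_{k\le l<N}\delta_{X_l}$ telescopes to $1-g_{X_k}\le1$. Hence $EA(r)=1$. Since $\delta_i\ge0$,
\[
E[A(r)^2]\le2E\sum_{k<N}\delta_{X_k}\sum_{k\le l<N}\delta_{X_l}\le2EA(r)=2.
\]

\emph{Step 3: combining the bounds.} Let $r\ge s$. Applying \eqref{eq:cov} at times $r$ and $r-s$ with $F=U_r$ gives
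\begin{align*}
\Var U_r&=\int_{r-s}^r\sum_{i\ge1}\lambda_iE[\delta_i(z)w_i(r)]\,dz=\lambda\int_{r-s}^rE\sum_{k<N}\delta_{X_k}(z)w_{X_k}(r)\,dz\\
&\le\lambda\int_{r-s}^rE[A(z)H(r)]\,dz\le\lambda s\sqrt{2E[H(r)^2]}.
\end{align*}
By \eqref{eq:energy}, $\Var U_r$ is non-increasing for $r\ge s$. Squaring, integrating over $r\in[s,t+s]$ and using \eqref{eq:H}, we obtain $t(\Var U_{t+s})^2\le4\lambda^2s^3\sqrt n$.
\end{proof}

The next lemma converts squared errors into absolute errors.

\begin{lemma}\label{lem:abs}
Let $Y$ be Poisson with mean $m>0$, and let $\mathcal G$ be a $\sigma$-field with $E\Var(Y\mid\mathcal G)\ge m/2$. Then every $\mathcal G$-measurable $y$ satisfies $E|Y-y|\ge m/\sqrt{32(1+3m)}$.
\end{lemma}
\begin{proof}
Let $Z=Y-m$, let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal G$, and put $W=Z-Z'$. Then $E|W|\le2E|Y-y|$ and $EW^2\ge m$. Considering equal and opposite signs shows that $W^2\le2\big|Z|Z|-Z'|Z'|\big|$. Therefore
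\[
EW^4\le8E\Var\big(Z|Z|\mid\mathcal G\big)\le8EZ^4=8(m+3m^2).
\]
H\"older's inequality gives $E|W|\ge(EW^2)^{3/2}/(EW^4)^{1/2}\ge m/\sqrt{8(1+3m)}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\varepsilon(t)=\inf_yE|M_1(t)-y(Q(0))|$, where $y$ ranges over real functions of the state. By the Markov property and stationarity, no forecast based on the history up to time $r$ predicts $M_1(r+t)-M_1(r)$ with mean absolute error below $\varepsilon(t)$. With \eqref{eq:cost}, this gives $E[\tilde C(t+L)]\ge c_-\varepsilon(L)$. It also gives $\varepsilon(L-s)\le\varepsilon(L)$ for $0<s<L$, because $y(Q(0))-M_1(s)$ is a forecast of $M_1(L)-M_1(s)$ that is available at time $s$.

Put $v=\lambda L/\sqrt n$, $s=L/(17\sqrt n)$ and $Y=M_1(L)-M_1(L-s)$. Then $Y$ is Poisson with mean $m=v/17$, and $s\sqrt n/(L-s)\le1/16$. Theorem~\ref{thm:window} shows that $E\Var(Y\mid Q(0))\ge m/2$. By the triangle inequality and Lemma~\ref{lem:abs},
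\[
2\varepsilon(L)\ge\varepsilon(L)+\varepsilon(L-s)\ge\inf_yE|Y-y(Q(0))|\ge\frac{v}{17\sqrt{32(1+v)}}.
\]
Since $34\sqrt{32}<200$, the result follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Under the one-for-one policy, the net stock $Z=I_2(t+L)-I_1(t+L)$ equals $Z_{\rm late}-Z_{\rm early}$. Here $Z_{\rm late}$ counts the orders that arrived by time $t$ and are unfinished at $t+L$, and $Z_{\rm early}$ counts those that arrived after $t$ and are finished by $t+L$. If $S$ is the throughput time of a typical order, then integrating over arrival times gives
\begin{equation}\label{eq:little}
EZ_{\rm late}=\lambda E(S-L)^+,\qquad EZ_{\rm early}=\lambda E(L-S)^+.
\end{equation}
In both networks, $S$ is Erlang with $n$ phases and mean $L$. For (b), we take service in order of arrival and use that the sojourn times in a stationary series of $M/M/1$ queues are independent exponentials, with rates equal to the service rate minus the arrival rate (Kelly 1979, Chapter 2). With $v=\lambda L/\sqrt n$, it follows that $EZ=0$ and $E|Z|\le\lambda E|S-L|\le v$. The expected cost is at most $c_+E|Z|$.

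In (a), the two counts are independent Poisson variables. Hence $EZ^2\le v$.

In (b), $Z=\sum_{k=1}^KZ_k$, where the contributions of the lines are independent with mean zero and $\sum_kE|Z_k|\le v$. Let $B_k$ be the number of orders that are in line $k$ at time $t$ or enter it during $(t,t+L]$, and let $\theta=\lambda L/K$. Then $B_k$ is the independent sum of $n$ geometric variables with mean $\theta/n$ and a Poisson variable with mean $\theta$. Hence $E[B_k(B_k-1)]=(4+1/n)\theta^2\le5\theta^2$. As $|Z_k|\le B_k$, we have $Z_k^2\le|Z_k|+B_k(B_k-1)$, and so $EZ^2\le v+5K\theta^2\le2v$.

In both cases, $E|Z|\le\min\{v,\sqrt{2v}\}\le2f(v)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:ratio}}
\begin{proof}
The fixed level $0$ costs at most $c_+\lambda L$, and a median of $M_1(L)$ costs at most $c_+\sqrt{\lambda L}$. Together with Lemma~\ref{lem:abs} for the trivial $\sigma$-field, this gives
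\[
\tfrac1{10}c_-f(\lambda L)\le\Cfix\le\sqrt2\,c_+f(\lambda L).
\]
Now apply Theorems~\ref{thm:lower} and~\ref{thm:upper}(b), using that $f$ is increasing and that
\[
\frac{f(\lambda L)}{f(\lambda L/\sqrt n)}=\sqrt{\frac{n+\lambda L\sqrt n}{1+\lambda L}}.\qedhere
\]
\end{proof}

\paragraph{Proof of Observation \ref{obs:ratio}}
\begin{proof}
By the hypothesis, the best fixed level is $0$, so $\Cfix=(b+h_1)\lambda L$. Take service rate $\lambda+\eta$ with $\eta=L^{-1}\sqrt{2h_2/(b+h_1)}$. The throughput time is exponential with rate $\eta$, so $E(L-S)^+\le\eta L^2/2$ and $E(S-L)^+\le1/\eta$. By \eqref{eq:little}, the one-for-one policy costs at most $\lambda L\sqrt{2(b+h_1)h_2}$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:mse}}
\begin{proof}
We have $V(t)=\lambda t-\Var u_t$, so \eqref{eq:energy} with $s=\infty$ gives $V'(t)=E\,\En(g(t))$. For $i,j\in\{0,\dots,J\}$, let $\alpha_{ij}$ be the probability that a route started at $i$ visits $j$, with $\alpha_{ii}=1$. Put $\alpha_i=\alpha_{0i}$, so that $\sum_{i\ge1}\alpha_i\le n$. Define
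\[
d_i=\frac{\lambda_i\delta_i}{\lambda\alpha_i}\ge0\quad(0\le i\le J),\qquad\tau_i(k)=\frac{\Cov(Q_i,1_{\{Q_i>k\}})}{\pi_i(k)}>0\quad(1\le i\le J),
\]
and write $\tau_i$ for $\tau_i(Q_i)$. We first prove three inequalities:
\begin{align}
\sum_{i\ge1}\alpha_iE[d_i(t)^2]&\le V'(t)/\lambda,\label{eq:I}\\
\sum_{i\ge1}E\big[\tau_ig_i(t)(1-g_i(t))\big]&\le V(t),\label{eq:II}\\
\int_0^L\sum_{i\ge1}\alpha_i^2E[d_i(t)/\tau_i]\,dt&\le n/\lambda.\label{eq:III}
\end{align}

\emph{Inequality \eqref{eq:I}.} Fix $t$ and $q$. A route started at $j$ visits $j$ on average $\lambda_j/(\lambda\alpha_j)$ times. Telescoping from $i$ therefore gives $1-g_i=\sum_{j\ge0}\alpha_{ij}d_j$. In particular, $\sum_{j\ge0}\alpha_jd_j=1$. Applying \eqref{eq:flow} to $g^2$ and to $g$, we find
\[
\frac{\En(g)}\lambda=1-\frac2\lambda\sum_{i\ge0}\lambda_i\delta_ig_i=\frac2\lambda\sum_{i\ge0}\lambda_i\delta_i(1-g_i)-1=2\sum_{i,j\ge0}\alpha_i\alpha_{ij}d_id_j-1.
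\]
For $i\ne j$, the probability that a route visits both nodes is at most $\alpha_i\alpha_{ij}+\alpha_j\alpha_{ji}$. With $R$ the set of stations on the route and $T=d_0+\sum_{i\in R}d_i$, it follows that
\[
\En(g)/\lambda\ge\sum_{i\ge0}\alpha_id_i^2+E[T^2]-1.
\]
Here the expectation is over the route, and $E[T^2]\ge(ET)^2=1$. Averaging over $q$ gives \eqref{eq:I}.

\emph{Inequality \eqref{eq:II}.} For fixed $i$, the numbers $\sigma_{kl}=\Cov(1_{\{Q_i>k\}},1_{\{Q_i>l\}})$ are non-negative and symmetric, and $\sum_l\sigma_{kl}=\tau_i(k)\pi_i(k)$. A function $F$ of $Q_i$ with bounded increments $a_k=F(k+1)-F(k)$ thus satisfies
\[
\Var F=\sum_{k,l}a_ka_l\sigma_{kl}\le\sum_ka_k^2\tau_i(k)\pi_i(k),\qquad\Cov(F,Q_i)=\sum_ka_k\tau_i(k)\pi_i(k).
\]
The coordinates of $Q$ are independent, so the Efron--Stein inequality (Steele 1986) gives $\Var u_t\le\sum_iE\Var(u_t\mid Q_j,\,j\ne i)$. Applying the display conditionally on the other coordinates, we obtain
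\[
\Var u_t\le\sum_{i\ge1}E[\tau_ig_i^2],\qquad\sum_{i\ge1}E[\tau_ig_i]=\Cov(u_t,|Q|)\le\lambda t.
\]
The last inequality follows from \eqref{eq:cov}, because $\sum_{i\ge1}\lambda_i\delta_i=\lambda-\lambda\delta_0\le\lambda$. Subtraction gives \eqref{eq:II}.

\emph{Inequality \eqref{eq:III}.} The function $E[u_L\mid Q_i]$ has increments in $[0,1]$. By \eqref{eq:cov} with $F=1_{\{q_i>k\}}$,
\[
\lambda\alpha_i\int_0^LE[d_i(t)1_{\{Q_i=k\}}]\,dt=\Cov(u_L,1_{\{Q_i>k\}})\le\sum_l\sigma_{kl}=\tau_i(k)\pi_i(k).
\]
Multiply by $\alpha_i/(\lambda\tau_i(k))$ and sum over $k$ and $i$ to obtain \eqref{eq:III}.

\emph{Parts (a) and (b).} Write $V(L)=z\lambda L/\sqrt n$, and note that
\[
\alpha_id_i\big(g_i(1-g_i)\big)^{1/3}=(\alpha_id_i^2)^{1/3}\big(\tau_ig_i(1-g_i)\big)^{1/3}(\alpha_i^2d_i/\tau_i)^{1/3}.
\]
Apply H\"older's inequality first in $(i,Q)$ and then in $t$. With \eqref{eq:I}--\eqref{eq:III}, this gives
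\begin{equation}\label{eq:holder}
\int_0^L\sum_{i\ge1}\alpha_iE\big[d_i(g_i(1-g_i))^{1/3}\big]dt\le\Big(\int_0^L\frac{VV'}\lambda\,dt\Big)^{1/3}\Big(\frac n\lambda\Big)^{1/3}L^{1/3}=L\Big(\frac{z^2}2\Big)^{1/3}.
\end{equation}
Let $\psi$ be a function on $[0,1]$ with Lipschitz constant $\ell$ and $0\le\psi(x)\le(x(1-x))^{1/3}$, and let $\Psi$ be an antiderivative. By \eqref{eq:flow}, Taylor's formula and $\psi(g_0)=0$,
\[
\lambda\int_0^1\psi(x)\,dx=\sum_{i,j}\lambda_ip_{ij}\big(\Psi(g_j)-\Psi(g_i)\big)\le\lambda\sum_{i\ge1}\alpha_id_i\psi(g_i)+\frac\ell2\En(g).
\]
Take expectations, integrate over $[0,L]$, use \eqref{eq:holder} and divide by $\lambda L$:
\begin{equation}\label{eq:master}
\int_0^1\psi(x)\,dx\le\Big(\frac{z^2}2\Big)^{1/3}+\frac{\ell z}{2\sqrt n}.
\end{equation}
The choice $\psi(x)=\frac52x(1-x)$ is admissible, with $\ell=5/2$ and integral $5/12$. If $z\le1/7$, the right side of \eqref{eq:master} is at most $98^{-1/3}+5/28<0.4$, a contradiction. This proves (a).

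For (b), let $\beta=\int_0^1(x(1-x))^{1/3}dx=\Gamma(4/3)^2/\Gamma(8/3)$. Then $\sqrt{2\beta^3}=0.5456\ldots>0.545$. We can therefore fix an admissible $\psi$ whose integral exceeds $(0.545^2/2)^{1/3}$. For all $n$ above a constant that depends only on this $\psi$, inequality \eqref{eq:master} excludes $z\le0.545$.

\emph{Part (c).} For $n\ge2$, give each server rate $a/L$ with $a=n-n^{2/3}$. Let $Y$ and $Y'$ be independent Poisson variables with mean $a$. Each station holds $\lambda L/a$ orders on average. An order with $k$ stages to go finishes within $L$ with probability $P(Y\ge k)$, independently of the others. The number of new arrivals that finish by time $L$ is an independent Poisson variable with mean
\[
\lambda L-\frac{\lambda L}a\sum_{k=1}^nP(Y\ge k)=\frac{\lambda L}aE(Y-n)^+.
\]
Hence
\[
V(L)=\frac{\lambda L}a\Big(\sum_{k=1}^nP(Y\ge k)P(Y<k)+E(Y-n)^+\Big).
\]
Here $E(Y-n)^+\le a/(n-a)\le n^{1/3}$, and extending the sum to all $k\ge1$ adds at most the same amount. The full sum equals $\frac12E|Y-Y'|$. By the central limit theorem and uniform integrability, this is $(1+o(1))\sqrt{a/\pi}$. Since $a/n\to1$, part (c) follows.
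\end{proof}

\paragraph{Proof of Theorem \ref{thm:single}}
\begin{proof}
The queue length is a reversible birth--death process. Let $\nu$ be the spectral measure on $[0,\infty)$ of the function $q-EQ$, so that $\Cov(Q(t),Q(0))=\int e^{-\theta t}\nu(d\theta)$. Conservation of orders gives $u_t(q)=\lambda t+q-E[Q(t)\mid Q(0)=q]$. Therefore
\[
\Cov(u_t,Q)=\int(1-e^{-\theta t})\,\nu(d\theta),\qquad\Var u_t=\int(1-e^{-\theta t})^2\,\nu(d\theta).
\]
By \eqref{eq:cov}, $\Cov(u_t,Q)\le\lambda t$. Dividing by $t$ and letting $t\downarrow0$ gives $\int\theta\,\nu(d\theta)\le\lambda$. Consequently $\Var u_L\le\gamma L\int\theta\,\nu(d\theta)\le\gamma\lambda L$, which is the stated bound. For an $M/M/\infty$ queue with rate $\mu$ per server, $\Var u_L=(\lambda/\mu)(1-e^{-\mu L})^2$. Equality thus holds when $\mu L$ is the maximizer in the definition of $\gamma$.
\end{proof}

\end{document}
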